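# ON THE EXACT EXPONENTIAL RATE OF THE GRADE KERNEL DISCRIMINANT RULE: WHETHER TO GRADE, AND BY WHICH SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ and $G$ be the distributions of a real observation in two classes, assumed continuous and mutually absolutely continuous. The grade kernel rule discriminates between them by smoothing the ranks of the second sample among the first. Let $\tau$ be the cost of misallocating a member of the first class relative to one of the second. For $\tau\le1$, any bounded, symmetric, unimodal kernel with compact support, and bandwidths with $b(n)\to0$, $nb(n)\to\infty$, we find the exact exponential rate of the probability that the risk exceeds the Bayes risk by $\varepsilon$. No consistent rule has a better rate. Neither densities nor smoothness are required. The range $\tau\le1$ is sharp: for every $\tau>1$ the uniform kernel misses the optimal rate for some distributions. Without grades, and for $\tau=1$, a continuous kernel of the same class attains the optimal rate for all $F$ and $G$ if and only if it has an equilibrium property. No kernel differentiable at the origin has this property.

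*Key words and phrases:* Bahadur efficiency, Bayes risk, discriminant rule, equilibrium measure, grade density, large deviations, misallocation costs, unimodal kernel.

## 1. Introduction

Let $Z$ be a real random variable and $I\in\{1,2\}$ its class, with $\pi=P(I=1)\in(0,1)$. Denote by $F$ and $G$ the distribution functions of $Z$ in the two classes. Throughout, $F$ is continuous and $G$ has a Radon-Nikodym derivative $h$ with respect to $F$. Thus $h=g\circ F$, where $g$ is the grade density. Gijbels and Mielniczuk (1995) studied a kernel discriminant rule in which all observations are first transformed by the empirical version of $F$. We ask what this transformation does to the probability of obtaining a bad rule, and whether it matters which of the two samples supplies it.

Put $\mu=\pi F+(1-\pi)G$, $w=(1-\pi)h/\pi$, $q=w/(1+w)$ and $p=1-q$, so that $q(z)=P(I=2\mid Z=z)$. Misallocation costs $\tau>0$ for a member of class 1, and 1 for a member of class 2. The Bayes rule chooses class 2 when $w>\tau$, and its risk is denoted by $L^*$. Consider a rule built from $n$ independent copies $(Z_i,I_i)$ of $(Z,I)$. Let $L_n$ be its risk given the sample and $W_n$ the set on which it differs from the Bayes rule. Then

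$$L_n-L^*=R(W_n),\qquad\text{where } R(B)=\int_B|q-\tau p|\,d\mu .$$

Let $D(x\|y)$ be the Kullback-Leibler divergence between Bernoulli laws with means $x$ and $y$, and set

$$\eta=\frac{\tau}{1+\tau},\qquad \kappa=D(\eta\|q),\qquad \lambda=1-e^{-\kappa},\qquad H(B)=\int_B\lambda\,d\mu .$$

**Definition 1.1.** For $0<\varepsilon<\varepsilon_0=R(\mathbb R)$ put

$$\rho(\varepsilon)=1-\min\{H(B):R(B)\ge\varepsilon\}. \tag{1.1}$$

A rule is *efficient* if $P\{L_n-L^*>\varepsilon\}^{1/n}\to\rho(\varepsilon)$ for all $\pi,F,G$ with $h>0$ $F$-a.e. and all $0<\varepsilon<\varepsilon_0$.

Since $\mu$ has no atoms, the Neyman-Pearson lemma shows that the minimum is attained at a set $B_\varepsilon\subset\{w\ne\tau\}$ with $R(B_\varepsilon)=\varepsilon$. Hence $0<\rho(\varepsilon)<1$. The function $\rho$ depends only on $\tau$, $\pi$ and $g$. The terminology is justified by the following lemma, which is an instance of the change of measure argument of Bahadur (1960).

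**Lemma 1.1.** *Suppose that $L_n\to L^*$ in probability whenever $h>0$ $F$-a.e. Then for every such distribution and $0<\varepsilon<\varepsilon_0$,*

$$\liminf_n P\{L_n-L^*>\varepsilon\}^{1/n}\ge\rho(\varepsilon).$$

**Proof.** Take $B\subset\{w\neq\tau\}$ with $R(B)>\varepsilon$, a measurable function $v$ with $|v|\le1$, and a small $\sigma>0$. Define a law $P'$ under which $Z$ has $\mu$-density $(1-\lambda 1_B)/(1-H(B))$, and $P'(I=2\mid Z)$ equals $q$ outside $B$ and $\eta+\sigma v\operatorname{sign}(\tau-w)$ on $B$. We have

$$D(\eta+x\|q)=\kappa+x\log(\tau/w)+D(\eta+x\|\eta),$$

and the last term is at most $x^2/(\eta(1-\eta))$. The divergence $\mathcal D$ of $P'$ from $P$ therefore satisfies

$$\mathcal D\le-\log(1-H(B))+\frac{\sigma}{1-H(B)}\int_B v\,e^{-\kappa}\Big|\log\frac w\tau\Big|\,d\mu+\frac{\sigma^2}{\eta(1-\eta)}, \tag{1.2}$$

where the integrand is bounded. For any event $E$ determined by the sample, the data processing inequality gives

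$$P'(E)\log(1/P(E))\le n\mathcal D+\log2. \tag{1.3}$$

Choose $v=1$. The Bayes rules for $P$ and $P'$ are then opposite on $B$, and the two laws of $Z$ are equivalent. Consistency under $P'$ gives $\mu(B\setminus W_n)\to0$ in $P'$-probability, so $P'\{R(W_n)>\varepsilon\}\to1$. Apply (1.3), let $\sigma\to0$, and let $B$ decrease to $B_\varepsilon$. ∎

Two examples with $\tau=1$ illustrate the size of $\rho$.

(i) Here $\lambda=1-(1-|q-p|^2)^{1/2}$, and $H(B)=\int_B(\sqrt\pi-\sqrt{(1-\pi)h})^2dF$. By Jensen's inequality, $\rho(\varepsilon)\le(1-\varepsilon^2)^{1/2}$ for every distribution.

(ii) Let $\pi=1/2$, and let $F$ and $G$ be exponential with parameters 1 and 2. Under $F$, $h$ is uniform on $[0,2]$, and $B_\varepsilon$ has the form $\{1/c\le h\le c\}$. It follows that $1-\rho(\varepsilon)\sim\varepsilon^{3/2}/3$ as $\varepsilon\to0$.

We now describe the rule. Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be the observations from the two classes. Call $j(z)=\#\{i:X_i\le z\}$ the *rank* of $z$, and put

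$$\hat w(z)=\frac1k\sum_{i=1}^{n_2}K\Big(\frac{j(z)-j(Y_i)}{k}\Big),\qquad k=n_1b(n_2). \tag{1.4}$$

This is $n_2/n_1$ times the estimate of $h$ introduced by Ćwik and Mielniczuk (1989). The *grade rule* chooses class 2 when $\hat w>\tau$. If only one class occurs in the sample, it chooses that class. The following conditions are assumed throughout.

**(K)** $K$ is a bounded, even probability density, nonincreasing on $[0,\infty)$ and zero outside some interval $[-A,A]$.

**(B)** $b(n)>0$, $b(n)\to0$ and $nb(n)\to\infty$.

For $\tau=1$, Gijbels and Mielniczuk (1995) bounded $P\{L_n-L^*>\varepsilon\}$ with an exponent of order $nb^2(n)$. They assumed smoothness of $g$ and $K$ and a Lipschitz condition on the distribution of $h$. For ordinary kernel rules, bounds $2\exp(-cn\varepsilon^2)$ hold for every distribution and large $n$, with a small constant $c$ depending on the kernel (Devroye, Györfi and Lugosi (1996), Chapter 10). Kerkyacharian et al. (2014) found the minimax exponent, up to constant factors, under margin and entropy conditions. Hendel and Feder (2024) studied distribution-dependent exponents for empirical risk minimization over a fixed class. Exact exponents are known for the $L_1$ error of density estimates (Louani (2000), Beirlant et al. (2001)). To our knowledge, none has been published for the grade rule. Bounds that hold only up to constants in the exponent cannot detect the effects found below.

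Section 2 proves that the grade rule is efficient when $\tau\le1$. Section 3 shows that this can fail for every $\tau>1$, and determines the continuous kernels for which the ungraded rule is efficient under equal costs. The two longer proofs are in the Appendix.

## 2. The Main Result

We shall prove that

$$\limsup_n P\{H(W_n)\ge t\}^{1/n}\le1-t\qquad\text{for all }0<t<1. \tag{2.1}$$

The obstacle is that the windows in (1.4) are measured in $X$'s only. The $Y$'s may gather in clusters that do not see one another, so that each cluster is outvoted although the $Y$'s form an overall majority. The first lemma shows that, for $\tau\le1$, such arrangements are too improbable to affect the exponent.

For a constant $w>0$ and $r\ge0$ let

$$\phi_w(r)=r\log\frac rw-(1+r)\log\frac{1+r}{1+w}=(1+r)\,D\Big(\frac r{1+r}\Big\|\frac w{1+w}\Big).$$

Then $\phi_w(w)=\phi_w'(w)=0$, $\phi_w''(r)=1/(r(1+r))$ and $\phi_w(\tau)=(1+\tau)\kappa$. Integrals with no measure indicated are Lebesgue integrals, and $|B|$ is the Lebesgue measure of $B$.

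**Lemma 2.1.** *Let $K$ satisfy* (K), *let $0<\tau\le1$, and let $w>\tau$ be a constant. Let $r\ge0$ be a bounded measurable function on $\mathbb R$, equal to $w$ outside a compact set. Then*

$$\int\phi_w(r)\ \ge\ \frac{\phi_w(\tau)}{1+\tau}\int_{\{K*r\le\tau\}}(1+r).$$

Jensen's inequality would give this with $1+\tau$ in place of $1+r$. The stronger form uses both unimodality and $\tau\le1$, and is proved in the Appendix.

Call $q$ *simple* if it is constant on each interval of a finite partition of $\mathbb R$, with values in $(0,1)\setminus\{\eta\}$.

**Lemma 2.2.** *Fix $\mu$, $\tau$ and an arbitrary rule. If* (2.1) *holds for all simple $q$, then it holds for all measurable $q$.*

**Proof.** Fix $0<\delta<1/2$. Take simple $q_i$ with values in $[\delta,1-\delta]$ that converge $\mu$-a.e. to $\delta+(1-2\delta)q$, and let $P_i$ be the corresponding laws. For $a>1$, Hölder's inequality gives

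$$P(E)^{1/n}\le P_i(E)^{(1-1/a)/n}\Big(\int(q^aq_i^{1-a}+p^ap_i^{1-a})\,d\mu\Big)^{1/a}.$$

By bounded convergence, the limit of the integral is at most $(1-2\delta)^{1-a}$.

The quantity $H(W_n)$ is the integral of $\lambda1\{q<\eta\}$ over the set allocated to class 2, plus that of $\lambda1\{q>\eta\}$ over its complement. Both integrands are continuous functions of $q\in[0,1]$. Replacing $q$ by $q_i$ thus changes $H(W_n)$, uniformly in $n$ and the sample, by an amount that vanishes as $i\to\infty$ and then $\delta\to0$. Take $E=\{H(W_n)\ge t\}$ and let, in this order, $n\to\infty$, $i\to\infty$, $\delta\to0$ and $a\to\infty$. ∎

**Lemma 2.3.** *If $\tau\le1$ and $q$ is simple, the grade rule satisfies* (2.1).

The proof integrates out the spacings of the pooled sample, which produces the factor $(1-t)^n$. What remains is a sum over sequences of class labels, and Lemma 2.1 shows that it is at most $e^{o(n)}$. Details are in the Appendix.

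**Theorem 2.1.** *Assume* (K), (B) *and $0<\tau\le1$. For every $\pi$, every continuous $F$ and every $G\ll F$, the grade rule satisfies* (2.1), *and*

$$\limsup_n P\{L_n-L^*>\varepsilon\}^{1/n}\le\rho(\varepsilon),\qquad0<\varepsilon<\varepsilon_0.$$

*If $h>0$ $F$-a.e., the limit exists and equals $\rho(\varepsilon)$. Thus the grade rule is efficient.*

**Proof.** Lemmas 2.2 and 2.3 give (2.1). By (1.1), $R(W_n)>\varepsilon$ implies $H(W_n)\ge1-\rho(\varepsilon)$, which yields the upper bound. In particular the rule is consistent, so Lemma 1.1 applies. ∎

**Remark 2.1.** The rate is the same for all kernels and bandwidths allowed by (K) and (B), including the uniform kernel. For $\tau=1$, Example (i) gives $P\{L_n-L^*>\varepsilon\}\le\exp(-n\varepsilon^2/2)$ for every distribution of the model, every $\varepsilon>0$ and all sufficiently large $n$.

## 3. Applications

We use the exact rate to examine two choices. The first is that of the sample which defines the ranks.

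**Theorem 3.1.** *Assume* (K) *and* (B), *and suppose that for some $a>0$*

$$a\sum_{i\in\mathbb Z}K(ia)<\frac{\tau}{1+\tau}. \tag{3.1}$$

*Let $F=G$ be any continuous distribution function and let $\pi$ be sufficiently small. Then, for all sufficiently small $\varepsilon>0$, the grade rule satisfies*

$$\liminf_n P\{L_n-L^*>\varepsilon\}^{1/n}>\rho(\varepsilon).$$

**Proof.** The rule depends only on ranks, so we may take $F$ uniform on $[0,1]$. Now $p=\pi$, $q$ and $\lambda$ are constants, and the labels are independent of the $Z_i$. Write $\Sigma$ for the sum in (3.1), and choose $\beta\in(0,1)$ with

$$1+\tau<\frac\beta{1-\beta}<\frac{\tau}{a\Sigma}.$$

Put $\zeta=(q\lambda)^\beta(p(1-\lambda))^{1-\beta}$. As $\pi\to0$, $1-\lambda$ is of exact order $\pi^{1/(1+\tau)}$, and $\zeta$ is of exact order $\pi^{(1-\beta)(2+\tau)/(1+\tau)}$. Since $(1-\beta)(2+\tau)<1$, for small $\pi$ we have $w>\tau$ and $\zeta>2(1-\lambda)$. Let $\varepsilon=u\lambda(q-\tau p)$ with $0<u<1$. Then

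$$\rho(\varepsilon)=1-u\lambda^2<1-u+u\zeta. \tag{3.2}$$

Take integers $m\sim nu\zeta/(1-u+u\zeta)$ and $m_2\sim\beta m$, and put $m_1=m-m_2$. Require that $[0,u]$ contain exactly $m_1$ of the $X$'s and $m_2$ of the $Y$'s, in an order to be prescribed. Require also that exactly $\lfloor q(n-m)\rfloor$ of the other observations be $Y$'s, which has conditional probability $e^{-o(n)}$. This fixes $k$, with $k\to\infty$ and $k=o(n)$.

Prescribe the order so that the ranks of the $Y$'s in $[0,u]$ are positive multiples of $\lceil ak\rceil$ below $m_1-Ak$, no rank being used more than $\tau k/\Sigma$ times. This is possible, since there is room for $(1+o(1))m_1\tau/(a\Sigma)>m_2$ of them. By the monotonicity of $K$, $\hat w\le\tau$ at each of these $Y$'s. The $m_2$ spacings that follow them thus lie in $W_n$.

The total length of these spacings, divided by $u$, is distributed as the $m_2$th order statistic of $m$ uniform variables. It exceeds $\lambda$ with probability at least $\lambda^{m_2-1}(1-\lambda)^{m_1+1}$. Therefore

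$$P\{L_n-L^*>\varepsilon\}\ge e^{-o(n)}\binom nm(u\zeta)^m(1-u)^{n-m}=e^{-o(n)}(1-u+u\zeta)^n,$$

and (3.2) completes the proof. ∎

**Corollary 3.1.** *Assume* (B). *The grade rule with the uniform kernel is efficient if and only if $\tau\le1$. For every $\tau>1$ there are also infinitely differentiable kernels satisfying* (K) *for which it is not efficient.*

**Proof.** If $A=1$ and $K(0)<\tau/(1+\tau)$, then (3.1) holds with $a$ slightly above 1. For $\tau>1$ this covers the uniform kernel and smooth kernels close to it. The rest is Theorem 2.1. ∎

**Remark 3.1.** Interchanging the classes replaces $\tau$ by $1/\tau$, rescales the risk and leaves $H$ unchanged. An efficient rule is therefore always obtained by *grading with the class whose misallocation costs less*. The other choice fails for the Epanechnikov kernel when $\tau>3$, since there $K(0)=3/4$. We do not determine all kernels that are efficient for a given $\tau>1$.

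The second choice is whether to grade at all. Let $\tau=1$ and $y_i=2I_i-3\in\{-1,1\}$. The *ordinary rule* chooses class 2 when

$$\sum_{i=1}^n y_iK\Big(\frac{z-Z_i}{b(n)}\Big)>0.$$

Its efficiency is decided by the following property of $K$.

**(E)** For every finite $S\subset\mathbb R$ there are weights $\nu_s\ge0$ such that $\sum_{s\in S}\nu_sK(x-s)=1$ for all $x\in S$.

This is a finite form of the equilibrium principle of potential theory (see Landkof (1972)). In the language of Leinster (2013), it says that the kernel matrix of every finite set has a nonnegative weighting.

**Theorem 3.2.** *Assume* (K) *and* (B), *with $K$ continuous and $\tau=1$.*

(a) *If* (E) *holds, the ordinary rule is efficient.*

(b) *If* (E) *fails, there is a continuous $F$, depending only on $K$ and the bandwidths, with the following property. For every $\pi$, every a.e. positive grade density $g$ and every $0<\varepsilon<\varepsilon_0$, the ordinary rule satisfies*

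$$\limsup_nP\{L_n-L^*>\varepsilon\}^{1/n}>\rho(\varepsilon).$$

**Proof.** (a) As in Theorem 2.1, it suffices to prove (2.1) for simple $q$. Put $\theta=\frac12\log(p/q)$ and $b=b(n)$. Let $\delta$ be the reciprocal of a large integer, and let $C$ be a compact set that avoids the jumps of $q$ and has $\mu(C)>1-\delta$.

Divide $\mathbb R$ into cells of length $\gamma b$. From each cell that meets $W_n\cap C$, select one point of that set. By (E), the resulting finite set $S$ carries weights $\nu_s\ge0$ such that

$$U(z)=\sum_{s\in S}\nu_sK((z-s)/b)$$

equals 1 on $S$. The points of $S$ on one side of $z$ contribute no more to $U(z)$ than they contribute at the nearest of them. Hence $0\le U\le2$; this is the bound of Ugaheri (1950) on the line.

If $a>0$ and $K(a)>0$, an interval of length $ab$ carries weight at most $1/K(a)$. Since $K$ is uniformly continuous, we can fix $\gamma=\gamma(\delta,K)$ so that $U$ varies by at most $\delta$ on each cell. Round $U$ to a function $\bar U$ that is constant on cells, takes values in $\delta\mathbb Z\cap[0,2]$ and satisfies $|U-\bar U|\le2\delta$. We can arrange that $\bar U=1$ on the selected cells and $\bar U=0$ outside a fixed compact set. There are $e^{O(1/b)}=e^{o(n)}$ such functions.

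For large $n$, $\theta$ is constant on the window around each $s\in S$. Since the rule errs at $s$, we have $\sum_iy_i\theta(Z_i)K((s-Z_i)/b)\ge0$. Summation with the weights $\nu_s$ gives

$$\sum_iy_i\theta(Z_i)\bar U(Z_i)\ge-2\delta n\max|\theta|.$$

If $H(W_n)\ge t$, then $H(\{\bar U=1\})\ge t-\delta$. For each nonrandom $\bar U$ with this property,

$$E\,e^{y_1\theta(Z_1)\bar U(Z_1)}=\int2\sqrt{pq}\,\cosh\big(\theta(1-\bar U)\big)\,d\mu\le1-t+\delta,$$

because $2\sqrt{pq}=1-\lambda$ and $2\sqrt{pq}\cosh\theta=1$. Markov's inequality and a union bound give (2.1) on letting $\delta\to0$.

(b) Let (E) fail for a set $S$ of $N$ points; necessarily $N\ge2$. Farkas' lemma gives a function $v$ on $S$ with $\sum_sv(s)<0$ and $\sum_sK(x-s)v(s)\ge0$ on $S$. After adding a small constant and rescaling, we have $|v|\le1$ and

$$\bar v=\frac1N\sum_sv(s)<0,\qquad \sum_sK(x-s)v(s)>0\quad(x\in S). \tag{3.3}$$

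Choose sample sizes $m_l$ with $m_l/N^l\to\infty$, increasing so fast that for $a_l=b(m_l)$ the ratios $a_{l+1}/a_l$ are all small and tend to zero. Let $F$ be the law of $\sum_la_l\xi_l$, where the digits $\xi_l$ are independent and uniform on $S$. The digits are determined by the sum, so $F$ is continuous. Two points $x,z$ of its support are more than $Aa_l$ apart if their first $l-1$ digits do not all agree. Otherwise $(x-z)/a_l=\xi_l(x)-\xi_l(z)+o(1)$, uniformly.

Consequently the operators

$$\mathcal K_lf(x)=N^l\int K((x-z)/a_l)f(z)\,dF(z)$$

have norm at most $NK(0)$ on $L_1(F)$. For any $f\in L_1(F)$ and any function $u$ on $S$,

$$\mathcal K_l\big(f\,u(\xi_l)\big)-f\sum_sK(\xi_l-s)u(s)\to0\ \text{ in }L_1(F),\qquad \int f\,v(\xi_l)\,dF\to\bar v\int f\,dF. \tag{3.4}$$

Indeed, both statements are clear when $f$ depends on finitely many digits, and such functions are dense.

Let $P'_l$ be the law constructed in the proof of Lemma 1.1 from a set $B$ and the function $v(\xi_l)$. By (3.3) and (3.4), for $B=B_\varepsilon$ and a small fixed $\sigma$, the right side of (1.2) tends to a limit strictly below $-\log\rho(\varepsilon)$. Enlarge $B$ slightly within $\{w\ne1\}$, so that this remains true and $R(B)>\varepsilon$.

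At sample size $m_l$, the rule is given by the sign of

$$T_l(x)=\frac{N^l}{m_l}\sum_iy_iK((x-Z_i)/a_l).$$

Under $P_l'$ its mean is $\mathcal K_l(f_0+f_1v(\xi_l))$. Here $f_0,f_1\in L_1(F)$ do not depend on $l$, and on $B$ we have $f_0=0$ and $(1-w)f_1>0$. Moreover,

$$\int\operatorname{Var}T_l\,dF\le K(0)^2N^{l+1}/m_l\to0.$$

By (3.3) and (3.4), $T_l$ has the sign of $1-w$ on $B$, except on a set whose $F$-measure tends to zero in probability. Since $\mu\ll F$, it follows that $P_l'\{R(W_{m_l})>\varepsilon\}\to1$. Now apply (1.3). ∎

**Corollary 3.2.** *Under the assumptions of Theorem* 3.2, *the ordinary rule is efficient if $K$ is convex on $[0,\infty)$. It is not efficient if $K$ is differentiable at* 0.

**Proof.** For the first assertion we use Gauss's variational argument. A minimizer of $\sum\nu_s\nu_{s'}K(s-s')-2\sum\nu_s$ over nonnegative weights on $S$ has a potential $U=\sum\nu_sK(\cdot-s)$ with $U\ge1$ on $S$ and $U=1$ on the support of $\nu$. Now $U$ is convex between consecutive support points and monotone beyond the extreme ones. Hence $U\le1$, and (E) holds.

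For the second assertion, assume (E) and put $\psi=K(0)-K$. The weights for $\{-a,0,a\}$ may be taken symmetric, say $(\nu_1,\nu_0,\nu_1)$, and then

$$\nu_0\psi(a)=\nu_1\big(2\psi(a)-\psi(2a)\big).$$

Thus $\psi(2a)\le2\psi(a)$ whenever $\psi(a)>0$. Letting $a$ decrease to $a_0=\inf\{a>0:\psi(a)>0\}$ gives $\psi(2a_0)=0$, so $a_0=0$. Iteration yields $\psi(2^{-i}A)\ge2^{-i}K(0)$ for all $i$. This is impossible for an even function that is differentiable at 0. ∎

**Remark 3.2.** Under equal costs, the Epanechnikov and biweight kernels are thus efficient with grades and inefficient without them. The triangular kernel is efficient in both forms.

The distribution $F$ in Theorem 3.2(b) cannot have a Lebesgue density. If $\mu$ has a density $\mu'$, repeat the proof of (a) with $U=K_b*1_{W_n\cap C}$, where $K_b=K(\cdot/b)/b$. Then $0\le U\le1$, and $\int\lambda U\,d\mu\ge H(W_n)-\delta-o(1)$ because $K_b*(\lambda\mu')\to\lambda\mu'$ in $L_1$. By convexity the exponential moment is at most $1-\int\lambda\bar U\,d\mu$, and (2.1) follows without (E). The advantage of grading therefore arises only when $h$ is not a ratio of Lebesgue densities.

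## Appendix

**Proof of Lemma 2.1.** Write $r=\tau s$ and $W=\{K*s\le1\}$. This set is compact, and we may assume it is nonempty.

*Step 1. A reduction.* The tangent to $s\mapsto\phi_w(\tau s)$ at $s=1$ is $\ell(s)=a-cs$, where

$$a=\log\frac{1+w}{1+\tau},\qquad c=\tau\log\frac{w(1+\tau)}{\tau(1+w)}.$$

We have $0<c<\tau\log(1+1/\tau)\le\log2$ and $a-c=\phi_w(\tau)>0$. Also $\phi_w(\tau s)-\ell(s)=\phi_\tau(\tau s)$. Put

$$\vartheta=\frac{2\tau}{1+\tau}\le1,\qquad \beta(s)=\frac{\phi_w(\tau s)-\ell_+(s)}{\vartheta}\ge0 .$$

Then

$$\phi_w(r)=(1-\vartheta)\ell_++\vartheta(\ell_++\beta),\qquad \frac{1+r}{1+\tau}=(1-\vartheta)+\vartheta\,\frac{1+s}2 .$$

By Jensen's inequality, $\int\ell_+(s)\ge\int\ell_+(K*s)\ge(a-c)|W|$. It remains to show that

$$\int(\ell_++\beta)\ge\frac{a-c}2\int_W(1+s). \tag{A.1}$$

*Step 2. Two elementary bounds.* Let $f(s)=\frac12\min(cs,a)-\beta(s)$. We claim that, for $s,z\ge0$,

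$$\beta(s)+zs\ge\min\Big(\frac38,\frac z2\Big), \tag{A.2}$$

$$f(s)\le\min\Big(\frac a2,\ \log\frac32+\frac s{16}\Big). \tag{A.3}$$

For every $v>0$, the second derivative of $\phi_{\tau v}(\tau s)/\vartheta$ in $s$ is $(1+\tau)/(2s(1+\tau s))$. It is at least $1/(2s)$ for $s\le1$, and at least $1/(s(1+s))$ for $s\ge1$.

Inequality (A.2) is trivial for $s\ge1$. For $s\le1$,

$$\beta(s)+zs\ge\tfrac12(s\log s-s+1)+zs\ge\tfrac12(1-e^{-2z}).$$

The last function is concave and increasing, vanishes at 0, and exceeds $3/8$ at $z=3/4$. This proves (A.2).

In (A.3) the bound $a/2$ is obvious, and for $s\le1$ we have $f\le c/2<\log\frac32$. For $s,v\ge1$, comparison of second derivatives followed by a tangent line gives

$$\phi_{\tau v}(\tau s)/\vartheta\ge\phi_v(s)\ge s\log\zeta+\log(1+v-v\zeta),\qquad0<\zeta<1+1/v .$$

If $\ell(s)\ge0$, take $v=1$ and $\zeta=4/3$. This gives $f\le\frac s2\log\frac98+\log\frac32$, which suffices. If $\ell(s)<0$, take $v=w/\tau$ and $\zeta=0.94>e^{-1/16}$. Then (A.3) follows from $a\le\log((1+v)/2)$ and

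$$1+v-v\zeta=0.94+0.06(1+v)\ge2\sqrt{0.0564(1+v)}\ge\tfrac23\sqrt{(1+v)/2}.$$

*Step 3. A test function.* Define

$$\nu=\Big(\frac s2+\frac{f_+(s)}a\Big)1_W,\qquad U=K*\nu,\qquad \gamma=\frac{a+c}{2a}<1.$$

Since $\nu\le\gamma s$, we have $U\le\gamma$ on $W$. By the symmetry of $K$,

$$\int U\ell(s)=\int\nu\,\ell(K*s)\ge(a-c)\int\nu.$$

The difference between the two sides of (A.1) is therefore at least

$$\int\Big[\ell_++\beta-U\ell+(a-c)\Big(\nu-\frac{1+s}2\Big)1_W\Big]. \tag{A.4}$$

Because $\min(cs,a)=a-\ell_+$, on $W$ we have $\nu\ge(1+s)/2-(\ell_+/2+\beta)/a$. There the integrand in (A.4) is at least

$$(1-\gamma)\ell_++\beta-\frac{a-c}a\Big(\frac{\ell_+}2+\beta\Big)=\frac ca\,\beta\ge0.$$

Outside $W$ it is at least $\beta-a(U-1)_+$. On the two unbounded components of $W^c$, unimodality gives $U\le\gamma<1$. So it suffices to prove, for each bounded component $\Gamma$, that

$$\int_\Gamma\big[\beta-a(U-1)_+\big]\ge0. \tag{A.5}$$

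*Step 4. The function $U$ on a gap.* Translate so that $\Gamma=(0,d)$, and put

$$Q(y)=K(y)+K(y-d),\qquad K_*(y)=\min\{K(y),K(y-d)\}.$$

Both endpoints lie in $W$, so $\int Qs\le2$. For $u\in\Gamma$ and $y\notin\Gamma$ let $k_u(y)=K(y-u)-K_*(y)$. Unimodality gives $k_u\ge0$ and $k_u+2K_*\le Q$. Moreover,

$$m(u):=\int_{\Gamma^c}k_u=\int_u^dK+\int_{d-u}^dK .$$

The function $m$ is symmetric about $d/2$, nonincreasing on $(0,d/2]$, and at most $1/2$. Since $\nu\le s$ and $\nu$ vanishes on $\Gamma$,

$$U(u)=\int_{\Gamma^c}\nu\,(k_u+K_*)\le\frac12\int_{\Gamma^c}Qs+\frac1a\int_{\Gamma^c}f_+k_u .$$

Use (A.3), the bound $\int_{\Gamma^c}sk_u\le2$, and $\frac12\log\frac32+\frac18<\frac13$. They give

$$a(U(u)-1)\le\min\Big(\frac13,\frac{a\,m(u)}2\Big)-\frac a2\int_\Gamma Qs.$$

Integrate this over $J=\{u\in\Gamma:U(u)>1\}$, and apply (A.2) with $z=a|J|Q/2$. The integral in (A.5) is then at least

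$$\int_\Gamma\min\Big(\frac38,\frac{a|J|Q}4\Big)-\int_J\min\Big(\frac13,\frac{am}2\Big). \tag{A.6}$$

*Step 5. Expression* (A.6) *is nonnegative.* Let $V\subset\Gamma$ be the set where the first minimum equals $3/8$, and put $x=9|V|/16$. The first integral equals

$$\frac{2x}3+\frac{a|J|}4\int_{\Gamma\setminus V}Q .$$

If $2x\ge|J|$, we are done. Otherwise $x<d/2$, and $m\le m(x)$ outside a set of measure $2x$. The second integral is then at most

$$\frac{2x}3+\frac a2(|J|-2x)\,m(x)\le\frac{2x}3+\frac{a|J|}2\Big(1-\frac{2x}d\Big)m(x).$$

We are left with the inequality

$$\Big(1-\frac{2x}d\Big)m(x)\le\frac12\int_{\Gamma\setminus V}Q,\qquad |V|=\frac{16x}9,\quad0\le x\le\frac d2. \tag{A.7}$$

For fixed $V$, both sides are linear in the restriction of $K$ to $[0,d]$, which is a mixture of indicators of intervals $[0,b]$. After rescaling we may thus take $d=1$ and $K=1_{[0,b]}$ on $[0,1]$, with $b\le1$.

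If $b\le1/2$, then $Q\le1$ a.e., and the right side of (A.7) is at least $(b-8x/9)_+\ge(b-x)_+=m(x)$.

If $b>1/2$, then $1\le Q\le2$ on $\Gamma$, and it suffices to check that

$$(1-2x)\max(b-x,\,2b-1)\le\max\Big(b-\frac{16x}9,\ \frac12-\frac{8x}9\Big).$$

The left side is convex in $x\in[0,1/2]$, and the right side is piecewise linear. The inequality holds at $x=0$ and $x=1/2$, so only the corner, where $b=1/2+8x/9$, needs attention. There

$$(1-2x)(b-x)\le\frac12-x,\qquad \frac12-\frac{8x}9-(1-2x)(2b-1)=\frac{(3-8x)^2}{18}\ge0 .$$

This proves (A.7), and with it the lemma. ∎

**Proof of Lemma 2.3.** The rule depends only on the order of the observations and of $z$, so we may take $\mu$ uniform on $[0,1]$. Call the $N$ intervals on which $q$ is constant *steps*. Let the *word* $\omega$ record, step by step, the labels of the ordered observations. Let $\Pi(\omega)$ be the product of their probabilities $p$ or $q$. An observation is *wrong* if it lies in $W_n$; this is determined by $\omega$. Let $M_l$ be the number of wrong observations in step $l$, and $\kappa_l$ the value of $\kappa$ there.

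*Step 1. The spacings.* On the event that the word is $\omega$, the ordered sample has constant density $n!\,\Pi(\omega)$. Let $D_i$ be the distance from the $i$th observation to the next one or to the right end of its step, whichever is closer. The passage to $(D_1,\dots,D_n)$ preserves volume, and the rule is constant on each of these spacings.

Put $c_i=e^{-\kappa}$ for a wrong observation and $c_i=1$ otherwise. Then $\sum c_iD_i\le1-H(W_n)$. The simplex $\{D_i\ge0,\ \sum c_iD_i\le1-t\}$ has volume $(1-t)^n/(n!\prod c_i)$. Hence

$$P\{H(W_n)\ge t\}\le(1-t)^n\sum_\omega\Pi(\omega)\exp\Big(\sum_l\kappa_lM_l\Big). \tag{A.8}$$

We show that the sum is at most $e^{o(n)}$.

For any fixed $m_0$, the words with $n_2<m_0$ contribute only a polynomial in $n$. Indeed, there are polynomially many of them, and for large $n$ the rule then chooses class 1 everywhere. Each $X$ contributes a factor at most 1, since $\kappa\le D(0\|q)=\log(1/p)$ when $q>\eta$. Each $Y$ contributes a bounded factor.

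*Step 2. Blocks.* We use the method of types (see Csiszár (1998)). Fix $\delta>0$ and an integer $d$. Within each step, cut the word just before its $X$'s numbered $1,d+1,2d+1,\dots$. A block is *full* if it contains $d$ of the $X$'s. There are at most $n/d+2N$ blocks.

The *type* of a word lists the number of $X$'s in each step and the number of $Y$'s in each block. There are at most $(n+1)^N\binom{n+\lfloor n/d\rfloor+2N}{n}$ types. Fix $d$ so that this is below $e^{\delta n}$ for large $n$.

For a block with $x$ of the $X$'s and $y$ of the $Y$'s,

$$\binom{x+y}xp^xq^y\le e^{-\Phi(x,y)},\qquad\Phi(x,y)=(x+y)\,D\Big(\frac y{x+y}\Big\|\,q\Big).$$

Let $\Phi_l$ be the sum of $\Phi$ over the blocks of step $l$. The sum of $\Pi(\omega)$ over the words of one type is at most $\exp(-\sum_l\Phi_l)$. It therefore suffices to find $m_0$ such that, for large $n$ and all words with $n_2\ge m_0$,

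$$\kappa_lM_l\le\Phi_l+\delta n,\qquad l=1,\dots,N. \tag{A.9}$$

*Step 3. Passage to a convolution.* Fix a step, and small constants $\alpha,\gamma>0$. Choose $m_0$ so that $b(m)\le\alpha$ for $m\ge m_0$; then $k\le\alpha n$. The constants in the $O$-terms below depend only on $K$, $q$ and $\tau$.

To a full block whose $X$'s have ranks $i+1,\dots,i+d$ attach the interval $(i,i+d]$, which contains the ranks of all its observations. These intervals form an interval $\Omega$. Put $r=y/d$ on the interval of a block with $y$ of the $Y$'s. Then

$$\int_\Omega\phi_w(r)\le\Phi_l,\qquad\int_\Omega(1+r)\le n.$$

If $n_1\ge\alpha n$, call a full block *inner* when its interval is farther than $(A+1)k$ from $\Omega^c$. All other blocks are *outer*; if $n_1<\alpha n$, every block is outer. In both cases the outer blocks form at most two runs and, for large $n$, contain $O(\alpha n)$ of the $X$'s.

When inner blocks exist, $k\ge\alpha\min_{1\le m\le n}nb(m)$, which tends to infinity by (B). We may thus assume $2d\le\gamma k$. Put

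$$K^\circ(u)=\begin{cases}K((|u|-\gamma)_+),&w<\tau,\\ K(|u|+\gamma),&w>\tau,\end{cases}\qquad \theta=\int K^\circ=1+O(\gamma).$$

The kernel $\tilde K(u)=K^\circ(u/k)/(k\theta)$ satisfies (K). Let $\tilde r=\theta r$ on $\Omega$ and $\tilde r=w$ elsewhere. Since $|r\phi_w'(r)|\le1+r\log(1/q)$,

$$\int\phi_w(\tilde r)\le\Phi_l+O(\gamma n). \tag{A.10}$$

Moving two ranks within their intervals changes their distance by at most $\gamma k$. So if an inner block contains a wrong observation, (1.4) shows that on its whole interval

$$\tilde K*\tilde r\ge\tau\ \text{ if }w<\tau,\qquad\tilde K*\tilde r\le\tau\ \text{ if }w>\tau. \tag{A.11}$$

*Step 4. The case $w<\tau$.* Let the blocks that contain wrong observations hold altogether $x$ of the $X$'s and $y$ of the $Y$'s. The function $\Phi$ is convex and homogeneous, hence subadditive. If $y\ge\tau x$, it follows that

$$\Phi_l\ge\Phi(x,y)\ge\kappa_l(x+y)\ge\kappa_lM_l.$$

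If $y<\tau x$, then (A.11) and Jensen's inequality give

$$\kappa_lM_l\le\phi_w(\tau)\,x\le\int\phi_w(\tilde K*\tilde r)+O(\alpha n)\le\int\phi_w(\tilde r)+O(\alpha n).$$

*Step 5. The case $w>\tau$.* If $n_1=0$, no observation of the step is wrong. Otherwise we treat the outer blocks by a covering argument of the kind used by Stone (1977). Take $a>0$ with $K(a)>0$. An interval of length $ak$ that contains the rank of a wrong observation contains the ranks of at most $\tau k/K(a)$ of the $Y$'s. A run of blocks with $x$ of the $X$'s is covered by at most $x/(ak)+1$ intervals of this length. Hence the outer blocks contain $O(\alpha n)$ wrong observations.

For the inner blocks, use (A.11) and Lemma 2.1. Together these give

$$\kappa_lM_l\le\kappa_l\int_{\{\tilde K*\tilde r\le\tau\}}(1+\tilde r)+O((\alpha+\gamma)n)\le\int\phi_w(\tilde r)+O((\alpha+\gamma)n).$$

In both cases (A.10) yields (A.9) once $\alpha$ and $\gamma$ are small enough. The sum in (A.8) is thus at most $e^{(N+1)\delta n}$ plus a polynomial in $n$. Since $\delta$ was arbitrary, (2.1) follows. ∎
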